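\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}

\title{How Different Must Red and Green Be?\\
A Dichotomy for Regular Path Query Determinacy under Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Determinacy of a Regular Path Query by regular path views is undecidable. In the
original proof, the two databases that the views fail to tell apart have almost
nothing in common. We ask what happens when they are two states of one database:
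can an allowed update change the query while changing no view?

We classify this problem for every non-trivial class of finite updates that
ignores edge labels and is closed under taking parts of an update. If the class
has arbitrarily large updates made of vertex-disjoint edges, at least one inserted
and at least one deleted, then the problem is undecidable, even for finite
languages. For every other class it is \textsc{coNExpTime}-complete. In
particular, the problem is decidable when updates only insert edges, and when they
change a bounded number of edges. Allowing one deletion alongside the insertions
makes it undecidable, already on finite acyclic databases.

\section{Introduction}

\noindent{\bf Determinacy and updates.}
A set of views $\Q$ {\em determines} a query $Q_0$ if any two databases that agree
on all the views also agree on $Q_0$. Decidability of this property for Regular
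Path Queries (RPQs) was asked about in [CGLV02]. G{\l}uch, Marcinkowski and
Ostropolski-Nalewaja proved that it is undecidable [GMO18], and later that it
remains so for finite languages [GMO19].

The witness of non-determinacy in [GMO18] is a pair of databases, one green and
one red, with exactly one edge in common. To turn one into the other we must
delete an arbitrarily large grid and insert another grid in its place. But the
databases one needs to compare are often closely related. Suppose a cached answer
to $Q_0$ is recomputed only when one of the monitored views changes. This is
correct exactly when no {\em permitted update} changes $Q_0$ while preserving the
views, and the system may permit only insertions, or only small transactions.
Similarly, privacy of graph data is usually defined by comparing graphs that
differ in a few edges or at one vertex [HLMJ09]. So how different must the two
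databases be allowed to be before determinacy becomes undecidable?

To make this precise, consider an update that changes finitely many edges and
turns $\D_1$ into $\D_2$. Its {\em footprint} is the directed multigraph formed by
the deleted edges, painted green, and the inserted edges, painted red, with all
labels erased. A {\em policy} is a class $\U$ of footprints that is closed under
isomorphism and under removal of edges, and contains a non-empty footprint. Each
policy gives a decision problem.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{%
{\bf $\U$-determinacy.} We are given a finite set $\Q$ of RPQs and an RPQ $Q_0$,
as regular expressions or non-deterministic automata. Is it true that
$Q_0(\D_1)=Q_0(\D_2)$ whenever the update from $\D_1$ to $\D_2$ has its footprint
in $\U$ and $Q(\D_1)=Q(\D_2)$ for all $Q\in\Q$?}}
\medskip

In the {\em unrestricted} version of the problem the databases may be infinite. In
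the {\em finite} version they are finite. In the {\em acyclic} version, which we
consider only for policies without loops, $\D_1\cup\D_2$ is finite and has no
directed cycle.

\medskip
\noindent{\bf Earlier work.}
One known way to recover decidability is to restrict the languages: determinacy is
decidable if each of them is a single word [A11]. Another is to ask for a stronger
property. Monotone determinacy, where inclusion between the {\em views} must imply
inclusion between the answers, is decidable [CGLV02] and yields Datalog rewritings
[FSS15]. A third is to let queries return whole walks instead of their endpoints
[F26]. The tutorial [M20] discusses what makes a variant of determinacy decidable
or not, and simplifies some earlier proofs. Here we keep general RPQs with their
usual semantics, and the properties we study are weaker than determinacy.

One of our policies has a relational predecessor. Determinacy for pairs
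$\D_1\subseteq\D_2$ is the entailment problem for query completeness statements,
introduced in [M89] and connected to determinacy in [RN11]. We know of no earlier
treatment of that problem for RPQs, and of no classification of determinacy by the
shape of the difference between the two databases.

\medskip
\noindent{\bf Our contribution.}
A {\em matching} is a footprint whose edges (which may be loops) are pairwise
vertex-disjoint. A footprint is {\em mixed} if it has edges of both colors. Call a
policy {\em wild} if it contains arbitrarily large mixed matchings, and {\em tame}
otherwise.

\begin{theorem}\label{main}
Let $\U$ be a policy. In each of the three versions of the problem:
\begin{enumerate}[(i)]
\item if $\U$ is wild then $\U$-determinacy is undecidable, even when all the
input languages are finite;
\item if $\U$ is tame then $\U$-determinacy is \textsc{coNExpTime}-complete.
\end{enumerate}
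For tame $\U$ the finite and the unrestricted version coincide.
\end{theorem}

We do not need to assume that membership in $\U$ is decidable. For the most
familiar policies the theorem reads as follows.

\begin{corollary}
Fix $i,d\in\mathbb N\cup\{\infty\}$, not both zero. Determinacy under updates with
at most $i$ insertions and at most $d$ deletions is \textsc{coNExpTime}-complete
if both bounds are finite or one of them is zero, and undecidable otherwise. For
fixed $k\geq1$, determinacy under updates whose changed edges can be covered by
$k$ vertices is \textsc{coNExpTime}-complete.
\end{corollary}

Our proof of (i) strengthens the undecidability theorems of [GMO18] and [GMO19].
It shows that no algorithm separates the instances, over finite languages, where
determinacy holds in the classical sense from those that have a finite acyclic
counterexample with {\em a single} red edge that is not also green. For insertions
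alone we also give a combinatorial criterion (Theorem~\ref{insert}), which tells
how the new answers to $Q_0$ arise from the new answers to the views.

Several tools are borrowed. Red-green structures come from [GM15]. Warm and cold
letters, and the use of ``bad'' and ``ugly'' languages both as views and as parts
of $Q_0$, come from [GMO18]. From [GMO19] we take recursive inseparability and the
idea of shortcut edges that keep the forbidden words short. In both of these
papers, however, the structure grows by alternately adding red and green edges, so
the difference is large in both colors. Here one red edge has to drive all the
growth. It grows a single chain, and the computation is checked by edges that
belong to both databases.

\medskip
\noindent{\bf Remark.}
Queries return endpoints of arbitrary, not necessarily simple, paths. Throughout,
the languages defining views and queries do not contain the empty word.

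\medskip
\noindent{\bf Organization of the paper.}
Sections~\ref{prelim} and~\ref{redgreen} set up the notation and show how to turn
a footprint into a matching. Theorem~\ref{main}(i) is proved in
Sections~\ref{reduction}--\ref{onered}. Section~\ref{tame} gives the upper bound
for tame policies. Section~\ref{nodelete} gives the criterion for insertions,
which Section~\ref{lower} uses to prove the lower bound.

\section{Preliminaries}\label{prelim}

\noindent{\bf Structures and queries.}
A {\em structure}, or database, over a finite alphabet $\Sigma$ is a set of
vertices with a set of labeled edges $c(x,y)$, where $c\in\Sigma$. A path may
repeat vertices and edges, and its label is the word it spells. For
$L\subseteq\Sigma^+$, the set $L(\D)$ consists of the pairs $(x,y)$ joined in $\D$
by a path with label in $L$. Isolated vertices do not affect $L(\D)$, so we may
assume that two databases being compared have the same vertices. We write $+$ for
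the union of languages.

\medskip
\noindent{\bf Footprints.}
Footprints are finite and have no isolated vertices. A {\em subgraph} of a
footprint is anything obtained from it, up to isomorphism, by removing edges. A
{\em cover} of a footprint is a set of vertices that meets every edge.

\section{Red-Green Structures and Their Footprints}\label{redgreen}

\subsection{Counterexamples}

A {\em red-green structure} $\M$ is a pair of structures on the same vertices, the
green one $\D_G$ and the red one $\D_R$. We write $G(L)(x,y)$ for
$(x,y)\in L(\D_G)$, and $R(L)(x,y)$ for $(x,y)\in L(\D_R)$. An edge is {\em
shared} if it is in both structures, and {\em green-only} or {\em red-only}
otherwise. If there are finitely many unshared edges then they form the footprint
of $\M$. We call $\M$ acyclic if $\D_G\cup\D_R$ is.

A {\em counterexample} for $(\Q,Q_0)$ is a red-green structure with two vertices
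$a,b$, such that $Q(\D_G)=Q(\D_R)$ for all $Q\in\Q$, and $G(Q_0)(a,b)$ holds but
$R(Q_0)(a,b)$ does not. Thus $\Q$ determines $Q_0$ if and only if there is no
counterexample, finite or infinite.

Closing a policy under exchange of the two colors changes neither its determinacy
problem nor whether it is wild. {\em From now on all policies are closed in this
way.} Then $\U$-determinacy fails if and only if there is a counterexample with
footprint in $\U$ (finite, or finite and acyclic, as the version demands).

\subsection{Pulling the edges apart}

Take a new letter $\kappa$, and new letters $c^-,c^+$ for each $c\in\Sigma$. Let
$\varphi$ be the morphism given by $\varphi(c)=c^-\kappa\,c^+$. We apply it to
languages and to sets of languages in the obvious way.

\begin{lemma}\label{apart}
\begin{enumerate}[(1)]
\item If $\Q$ determines $Q_0$ then $\varphi(\Q)$ determines $\varphi(Q_0)$.
\item Let $\M$ be a finite acyclic counterexample for $(\Q,Q_0)$ with $g$
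green-only and $r$ red-only edges. Let $F$ be any matching with $g$ green and $r$
red edges. Then $(\varphi(\Q),\varphi(Q_0))$ has a finite counterexample with
footprint $F$, which is acyclic if $F$ has no loops.
\end{enumerate}
\end{lemma}

\begin{proof}
For a structure $\D$ over the new alphabet, let $\D^\flat$ have the edge $c(x,y)$
whenever $\D$ has a path labeled $\varphi(c)$ from $x$ to $y$. Then
$\varphi(L)(\D)=L(\D^\flat)$ for every $L$, which gives (1).

For (2), pair the unshared edges of $\M$ with the edges of $F$, respecting colors.
Replace each edge $e=c(x,y)$ of $\D_G\cup\D_R$ by two shared edges $c^-(x,e^-)$
and $c^+(e^+,y)$, and an edge $\kappa(e^-,e^+)$ with the same color or colors as
$e$. The vertices $e^-,e^+$ are new, and they are equal exactly when $e$ is paired
with a loop. The result has footprint $F$. Applying $\flat$ to its two colors
gives back $\D_G$ and $\D_R$, up to isolated vertices, so it is a counterexample.
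If $F$ has no loops then we have only subdivided edges, which creates no cycle.
\end{proof}

\section{The Reduction}\label{reduction}

\begin{definition}[\bf Checkers]
A {\em checker} consists of an alphabet $T$, an initial letter $t_0\in T$, a set
$T_{\rm fin}\subseteq T$ of final letters, and a linear grammar over $T$. The
grammar has a set $\mathcal N$ of non-terminals, a start symbol
$\bot\in\mathcal N$, and rules $N\to w$ with $w\in T+T\mathcal N+\mathcal NT$. The
words over $T$ derivable from $\bot$ are called {\em errors}. A {\em run} is a
word over $T$ that begins with $t_0$, has no error as a factor, and either is
infinite or ends with a final letter.
\end{definition}

The next lemma is the classical encoding of invalid computations by a linear
language (compare [BB74]).

\begin{lemma}\label{source}
From a deterministic Turing machine one can compute a checker that has a finite
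run if the machine accepts the empty input, and has no run at all if the machine
halts and rejects it.
\end{lemma}

\begin{proof}
Let the tape be two-way infinite, and let a halting configuration repeat forever.
Let $\Gamma$ be the set of cell contents, that is, tape symbols possibly marked
with a state. Let $B_i\in\Gamma^{2i+1}$ be the contents of the cells
$-i,\ldots,i$ at time $i$, written from left to right for even $i$ and from right
to left for odd $i$.

For $B=b_m\cdots b_2b_1\in\Gamma^+$ and $e\in\{0,1\}$ put
$s_e(B)=c_1\cdots c_{m+2}$, where $c_j=h_e(b_{j-2},b_{j-1},b_j)$. Here $b_j$ is
the blank for $j\notin[1,m]$, the function $h_1:\Gamma^3\to\Gamma$ gives the next
content of the middle one of three consecutive cells, and
$h_0(x,y,z)=h_1(z,y,x)$. Then $B_{i+1}=s_{i\bmod2}(B_i)$.

Let $T=\Gamma\cup\{t_0,\#_0,\#_1\}$, let $T_{\rm fin}$ consist of the letters
marked with the accepting state, and let
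$$W=t_0\,\#_1\,B_0\,\#_0\,B_1\,\#_1\,B_2\,\#_0\cdots.$$
Say that a word $uc$, with $c\in T$, {\em deviates} from a word $v$ if $u$ is a
proper prefix of $v$ and $uc$ is not a prefix of $v$. The errors are:
\begin{enumerate}[(a)]
\item the words that begin with $t_0$ and deviate from $t_0\#_1B_0\#_0$;
\item the words $\#_{1-e}B\#_eU$, where $B\in\Gamma^+$ and $U$ deviates from
$s_e(B)\#_{1-e}$;
\item the letters marked with the rejecting state.
\end{enumerate}
The sets (a) and (c) are finite. A finite transducer reading $\#_{1-e}B$ backwards
can output $s_e(B)\#_{1-e}$, and so can non-deterministically output any deviation
from it. A linear grammar simulates this transducer by building the word outwards
from $\#_e$. Hence the errors form a linear language without the empty word, and
its grammar can be put in the required form.

No factor of $W$ is of type (a) or (b). If a word begins with $t_0$ and differs
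from $W$ somewhere, then the first difference is the end of a factor of type (a)
or (b). So every run is $W$ or a prefix of $W$. If the machine accepts, the
shortest prefix of $W$ ending with a final letter is a run. If it rejects, then
$W$ has no final letter and contains an error of type (c), so there is no run.
\end{proof}

Given a checker, we now define an instance $(\Q,Q_0)$. Its alphabet has three
kinds of letters:
\begin{itemize}
\item the {\em cold} letters, which are $\gamma$ and the letters of $T$;
\item one {\em warm} letter $\beta$;
\item the {\em neutral} letters, which are $\lambda,\mu,\rho,\sigma,\omega,\eta$
and the letters of $\mathcal N$.
\end{itemize}
The set $\Q_{good}$ consists of the following languages:
\begin{enumerate}[(V1)]
\item $c$, for each neutral letter $c$;
\item $T\mu+\sigma\beta$;
\item $\mu\gamma+\rho\beta\omega$;
\item $T\mu\gamma+\rho\beta\omega+\eta$;
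\item $\lambda t_0\mu+\lambda\sigma\beta$;
\item $\lambda T+\lambda$;
\item $w+N$, for each rule $N\to w$.
\end{enumerate}
Let $Q_{ugly}$ be the set of words of length at most 6 that contain both $\beta$
and a cold letter. Let
$$Q_{bad}=\lambda\bot\rho\beta\omega+\lambda(T\setminus T_{\rm fin})\eta,
\qquad Q_{start}=\lambda T\mu\gamma.$$
Finally,
$$\Q=\Q_{good}\cup\{Q_{bad},Q_{ugly}\},\qquad Q_0=Q_{start}+Q_{bad}+Q_{ugly}.$$
All these languages are finite.

The views are meant to force a green chain that spells a run. View (V5) starts the
chain and (V4) extends it by one edge. Both are triggered by red paths through a
$\beta$-edge, and (V2) and (V3) together force such paths to exist. View (V6)
keeps every vertex of the chain one step away from $a$, and (V7) parses all the
factors of the chain.

\section{The structure of the proof of correctness}\label{structure}

\begin{lemma}\label{correct}
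\begin{enumerate}[(1)]
\item If the checker has no run then $\Q$ determines $Q_0$.
\item If the checker has a finite run then $(\Q,Q_0)$ has a finite acyclic
counterexample with exactly one red-only edge.
\end{enumerate}
\end{lemma}

Part (1) is proved in Section~\ref{grows} and part (2) in Section~\ref{onered}.
Let us first see why this is enough.

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\U$ be wild. A mixed matching with at least $2g$ edges has $g$ edges of one
color and at least one edge of the other. So for every $g$ the policy contains a
matching with $g$ green edges and one red edge.

Given a Turing machine, compute its checker and then the instance
$(\varphi(\Q),\varphi(Q_0))$. Apply Lemmas~\ref{source}, \ref{correct}
and~\ref{apart}. If the machine rejects, this instance has no counterexample of
any kind. If it accepts, there is a finite counterexample with footprint in $\U$,
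which is acyclic if $\U$ has no loops. An algorithm for any of the three versions
would therefore separate the machines that accept the empty input from those that
reject it. These two sets are recursively inseparable.
\end{proof}

\section{A green chain grows}\label{grows}

Fix an arbitrary counterexample for $(\Q,Q_0)$, with its vertices $a,b$. We will
find a run. Two principles are used throughout.

\medskip
\noindent{\bf Principle I.} {\em No path from $a$ to $b$, red or green, has a bad
or ugly label. Some green path from $a$ to $b$ has a label in $Q_{start}$, and no
red one does.}

Indeed, $R(Q_0)(a,b)$ fails, which gives the claims about red paths. Since
$Q_{bad}$ and $Q_{ugly}$ are views, they fail at $(a,b)$ in green as well. So
$G(Q_0)(a,b)$ can only be due to $Q_{start}$.

\medskip
\noindent{\bf Principle II.} {\em Every edge with a neutral label is shared.}

This is what (V1) says. We therefore write such edges without a color.

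\medskip
Call a green edge $t(v,v')$, with $t\in T$, {\em framed} if $\lambda(a,v)$ and
$G(\mu\gamma)(v',b)$ hold.

\begin{lemma}\label{framed}
If $t(v,v')$ is framed then $R(\rho\beta\omega)(v',b)$ and $\lambda(a,v')$ hold.
\end{lemma}

\begin{proof}
By (V3) there is a red path from $v'$ to $b$ labeled $\mu\gamma$ or
$\rho\beta\omega$. Suppose it is labeled $\mu\gamma$, and let $z$ be its middle
vertex. The edge $\mu(v',z)$ is shared, so $G(t\mu)(v,z)$ holds. By (V2) there is
a red path from $v$ to $z$ with label in $T\mu+\sigma\beta$. Put $\lambda(a,v)$
before it and the red edge $\gamma(z,b)$ after it. We get a red path from $a$ to
$b$ whose label is in $Q_{start}$ or is the ugly word $\lambda\sigma\beta\gamma$.
Both are impossible, so $R(\rho\beta\omega)(v',b)$ holds.

Next, $G(\lambda t)(a,v')$ and (V6) give a red path from $a$ to $v'$ with label in
$\lambda T+\lambda$. The words of $\lambda T\rho\beta\omega$ are ugly, so the
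label is $\lambda$.
\end{proof}

\begin{lemma}\label{first}
There is a framed edge labeled $t_0$.
\end{lemma}

\begin{proof}
By Principle I there is a green path $\lambda(a,v)$, $t(v,v')$, $\mu(v',q)$,
$\gamma(q,b)$ with $t\in T$. By (V2) there is a red path from $v$ to $q$ with
label in $T\mu+\sigma\beta$.

Suppose the label is in $T\mu$, and let $z$ be the middle vertex. The edge
$\mu(z,q)$ is shared, so $G(\mu\gamma)(z,b)$ holds. By (V3) there is a red path
from $z$ to $b$ labeled $\mu\gamma$ or $\rho\beta\omega$. This gives a red path
from $a$ through $v$ and $z$ to $b$, whose label is in $Q_{start}$ or in
$\lambda T\rho\beta\omega$. This contradicts Principle I.

Hence $R(\lambda\sigma\beta)(a,q)$ holds. By (V5) there is a green path from $a$
to $q$ labeled $\lambda t_0\mu$ or $\lambda\sigma\beta$. The edge $\gamma(q,b)$ is
green and $\lambda\sigma\beta\gamma$ is ugly, so the label is $\lambda t_0\mu$.
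The middle edge of this path is framed.
\end{proof}

\begin{lemma}\label{next}
If $t(v,v')$ is framed and $t\notin T_{\rm fin}$ then some framed edge leaves $v'$.
\end{lemma}

\begin{proof}
By Lemma~\ref{framed} and (V4) there is a green path from $v'$ to $b$ with label
in $T\mu\gamma+\rho\beta\omega+\eta$. We also have $G(\lambda t)(a,v')$. The word
$\lambda t\rho\beta\omega$ is ugly and the word $\lambda t\eta$ is bad, so the
label is in $T\mu\gamma$. Since $\lambda(a,v')$ holds by Lemma~\ref{framed}, the
first edge of the path is framed.
\end{proof}

Start with the edge from Lemma~\ref{first}, and apply Lemma~\ref{next} for as long
as the last letter is not final. We obtain framed edges
$X_1(v_0,v_1),X_2(v_1,v_2),\ldots$, whose vertices need not be distinct. The word
$X=X_1X_2\cdots$ begins with $t_0$, and it is infinite or ends with a final
letter. By Lemma~\ref{framed}, $\lambda(a,v_i)$ holds for all $i\geq0$ and
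$R(\rho\beta\omega)(v_j,b)$ holds for all $j\geq1$.

\begin{lemma}\label{parse}
If $N\in\mathcal N$ derives $X_{i+1}\cdots X_j$ then $N(v_i,v_j)$ holds.
\end{lemma}

\begin{proof}
We use induction on $j-i\geq1$. Let $N\to w$ be the first rule of the derivation.
Then $G(w)(v_i,v_j)$ holds: the terminal of $w$ is matched by an edge of the
chain, and the non-terminal, if there is one, by the edge given by the induction
hypothesis. By (V7) there is a red path from $v_i$ to $v_j$ labeled $w$ or $N$.
The word $\lambda w\rho\beta\omega$ is ugly, so the label is $N$.
\end{proof}

If a factor $X_{i+1}\cdots X_j$ were an error, Lemma~\ref{parse} would give a red
path from $a$ to $b$ with the bad label $\lambda\bot\rho\beta\omega$. So $X$ is a
run, and Lemma~\ref{correct}(1) is proved.

\section{One red edge is enough}\label{onered}

The previous section used a red $\beta$-edge for every vertex of the chain. We now
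show that it can be the same edge each time. Let $X_1\cdots X_n$ be a finite run.
Take distinct vertices $a,v_0,\ldots,v_n,p,q,b$ and the following edges.
\begin{itemize}
\item Red-only: $\beta(p,q)$.
\item Green-only: $\gamma(q,b)$, and $X_i(v_{i-1},v_i)$ for $1\leq i\leq n$.
\item Shared: $\lambda(a,v_i)$, $\mu(v_i,q)$ and $\rho(v_i,p)$ for all $i$;
$\sigma(v_i,p)$ for $i<n$; $\omega(q,b)$; $\eta(v_n,b)$; and $N(v_i,v_j)$ whenever
$N$ derives $X_{i+1}\cdots X_j$.
\end{itemize}
Every edge goes forward in the order in which the vertices were listed, so the
structure is acyclic. The views (V1) agree in the two colors. For (V2)--(V6) the
answers, in both colors, are as follows.

\begin{center}
\begin{tabular}{c|c|c|c}
view & answers & green witness & red witness\\ \hline
(V2) & $(v_i,q)$ for $i<n$ & $X_{i+1}\mu$ & $\sigma\beta$\\
(V3) & all $(v_i,b)$ & $\mu\gamma$ & $\rho\beta\omega$\\
(V4) & all $(v_i,b)$ & $X_{i+1}\mu\gamma$, or $\eta$ if $i=n$ & $\rho\beta\omega$\\
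(V5) & $(a,q)$ & $\lambda t_0\mu$ & $\lambda\sigma\beta$\\
(V6) & all $(a,v_i)$ & $\lambda$ & $\lambda$
\end{tabular}
\end{center}

A view $w+N$ from (V7) returns exactly the $N$-edges, in both colors. Indeed, $w$
contains a letter of $T$, so it labels no red path. A green path labeled $w$ leads
from some $v_i$ to some $v_j$ such that $N$ derives $X_{i+1}\cdots X_j$.

The view $Q_{ugly}$ is empty in both colors, because no green edge is warm and no
red edge is cold. So is $Q_{bad}$, because there is no $\bot$-edge and $X_n$ is
final. Finally, $Q_{start}$ holds at $(a,b)$ in green and nowhere in red. This
proves Lemma~\ref{correct}(2).

\section{Tame policies have small counterexamples}\label{tame}

Fix a tame policy $\U$, and a number $m\geq2$ such that every mixed matching in
$\U$ has fewer than $m$ edges. Let $k=2m+2$.

\subsection{A small cover}

\begin{lemma}\label{cover}
If an instance has a counterexample with footprint in $\U$, then it has one whose
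footprint is in $\U$ and has a cover of size at most $k$. Finiteness and
acyclicity are preserved.
\end{lemma}

\begin{proof}
Suppose the footprint has a green edge $e$ and a red edge $f$. Among the edges
disjoint from both, take a maximal matching $F$. If $F$ is non-empty then adding
one of $e,f$ to it gives a mixed matching in $\U$. So $F$ has fewer than $m$
edges, and the endpoints of $e$, $f$ and $F$ form a cover of size at most $k$.

Otherwise one of the two databases contains the other. Queries are monotone, so
$\D_R\subseteq\D_G$, and all the structures in between have the same views. Pass
from $\D_R$ to $\D_G$ by adding one edge at a time. At some step $(a,b)$ becomes
an answer to $Q_0$. The structures before and after this step form a
counterexample whose footprint is one edge of the original footprint.
\end{proof}

\subsection{What the cover can see}

A path that avoids the cover exists in both colors. So we only need to control
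paths through the cover, and for this a finite amount of information about each
vertex is enough. The first half of the next proof is a filtration, as in modal
logic. The second half keeps the first and the last vertex of each type, a device
familiar from two-variable logic over orders [O01].

\begin{lemma}\label{small}
Let $\M$ be a counterexample whose footprint has a cover of size at most $k$. Then
there is a counterexample of size at most $2^{P(\ell)}$ whose footprint is a
subgraph of that of $\M$. Here $\ell$ is the size of the instance, and the
polynomial $P$ depends only on $k$. If $\M$ is finite and acyclic, the new
counterexample can be taken acyclic.
\end{lemma}

\begin{proof}
Let $S$ consist of the cover and of $a,b$. Take the disjoint union of automata,
without empty transitions, for $Q_0$ and all the views, and let $n$ be its number
of states. For a color $C\in\{G,R\}$, write $(x,p)\to_C(y,q)$ if some path of
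color $C$ from $x$ to $y$, possibly empty, can take the automaton from $p$ to $q$.

The {\em type} of a vertex $x\notin S$ records the truth values of
$$(x,p)\to_C(s,q),\qquad(s,p)\to_C(x,q),\qquad C(c)(x,s),\qquad C(c)(s,x)$$
for all $s\in S$, states $p,q$, colors $C$ and letters $c$. Let $[x]$ be the class
of all vertices outside $S$ with the same type as $x$. Each $s\in S$ forms a class
by itself, which we identify with $s$. The number $K$ of classes is at most
$k+2+2^{4(k+2)(n^2+|\Sigma|)}$.

Let $\M'$ be the quotient. It has an edge of a given color and label between two
classes if $\M$ has one between some of their members.

\smallskip
{\em Claim. If $([x],p)\to_C(s,q)$ in $\M'$, with $s\in S$, then $(x,p)\to_C(s,q)$
in $\M$. The same holds for paths from $s$ to $[x]$.}

We use induction on the length of the path. If it is empty then $x=s$ and $p=q$.
Otherwise its first edge is the image of an edge $c(x',z)$ of color $C$ with
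$[x']=[x]$, and is read with a transition from $p$ to some $p'$. By induction
$(z,p')\to_C(s,q)$, and hence $(x',p)\to_C(s,q)$. Since $[x']=[x]$, also
$(x,p)\to_C(s,q)$. Paths from $s$ are treated symmetrically. This proves the
claim.

\smallskip
Splitting a path at a vertex of $S$, we get for every $L\in\Q\cup\{Q_0\}$:
\begin{quote}
$(*)$ If $\M'$ has a path of color $C$ from $[x]$ to $[y]$ that meets $S$ and has
a label in $L$, then $C(L)(x',y')$ holds in $\M$ for {\em all} $x'\in[x]$ and
$y'\in[y]$.
\end{quote}

The edges of $\M'$ that avoid $S$ are images of shared edges, so they are shared.
Consider a path of $\M'$, of one color, with label in a view $Q$. If it avoids $S$
then it also has the other color. If it meets $S$ then, by $(*)$, $Q$ holds in
$\M$ between members of its end classes. It then holds there in the other color
too, and the witness projects to $\M'$. So the views agree in $\M'$. Also,
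$G(Q_0)(a,b)$ holds in $\M'$ by projection, and $R(Q_0)(a,b)$ fails by $(*)$.

Types record all the edges to and from $S$. So the footprint of $\M'$ is
isomorphic to the footprint of $\M$ restricted to one representative of each
class. Thus $\M'$ is as required, except that it may have cycles.

\smallskip
Now let $\M$ be finite and acyclic. Order its vertices linearly so that all edges
go upwards. Define $\M^+$ on the same vertices: it has the edge $c(x,y)$ in color
$C$ whenever $x<y$ and $\M'$ has the edge $c([x],[y])$ in color $C$. Then $\M^+$
is acyclic, contains $\M$, and projects to $\M'$. Its edges at $S$ are those of
$\M$ and its other edges are shared, so it has the same footprint as $\M$.

Call a vertex {\em extreme} if it is the first or the last in its class. For all
extreme $x,y$, colors $C$ and languages $L\in\Q\cup\{Q_0\}$ such that $C(L)(x,y)$
holds in $\M^+$, select a shortest witness $z_0,\ldots,z_l$, with an accepting run
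$p_0,\ldots,p_l$. Then $l\leq nK$. Otherwise there would be $1\leq i<j\leq l$ with
$[z_i]=[z_j]$ and $p_i=p_j$, and in $\M^+$ we could go from $z_{i-1}$ directly to
$z_j$. Let $\M''$ be the substructure of $\M^+$ induced by the extreme vertices
and the selected paths. It is acyclic, has exponential size, and its footprint is
a subgraph of that of $\M$.

A path of $\M''$ that avoids $S$ is shared. Consider a path of $\M''$ from $x$ to
$y$, of one color, that meets $S$ and has a label in a view $Q$. Let $x'$ be the
last vertex of $[x]$ and $y'$ the first vertex of $[y]$. By $(*)$, $Q$ holds at
$(x',y')$ in $\M$, and therefore it does so in both colors. Take the selected
witness of the other color, and replace its first vertex by $x$ and its last
vertex by $y$. Since $x\leq x'$ and $y'\leq y$, the result is still a path of
$\M''$. So the views agree in $\M''$. Finally, $a$ and $b$ are extreme, so
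$G(Q_0)(a,b)$ holds in $\M''$. And $R(Q_0)(a,b)$ fails there, because it fails in
$\M'$.
\end{proof}

Lemmas~\ref{cover} and~\ref{small} already show that the finite and the
unrestricted version coincide for $\U$.

\subsection{The algorithm}

\begin{lemma}\label{member}
For footprints that have a cover of size at most $k$, membership in $\U$ is
decidable in polynomial time.
\end{lemma}

\begin{proof}
Order the cover, padding it with dummy vertices to size $k$. Describe the
footprint by a vector in $\mathbb N^{2k^2}$, which counts the edges of each color
between each ordered pair in the cover, and by a sequence of vectors in
$\mathbb N^{4k}$, which count the edges at each of the remaining vertices.

Vectors of a fixed dimension are well-quasi-ordered componentwise (Dickson's
lemma), and finite sequences over a well-quasi-order are well-quasi-ordered by
embedding [H52]. If one description is below another in the product of these
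orders, then the first footprint is a subgraph of the second. So the footprints
with a cover of size at most $k$ are well-quasi-ordered by the subgraph relation,
and those among them that are outside $\U$ have finitely many minimal elements.
It suffices to test whether one of these fixed graphs is a subgraph of the input.
\end{proof}

To refute $\U$-determinacy, guess a red-green structure of the size given by
Lemma~\ref{small}, and a cover of its footprint of size at most $k$. Check that it
is a counterexample, that its footprint is in $\U$ and, in the acyclic version,
that it is acyclic. This takes time polynomial in the sizes of the structure and
the instance. By Lemmas~\ref{cover}--\ref{member}, all three versions of
$\U$-determinacy are in \textsc{coNExpTime}.

\section{When nothing is deleted}\label{nodelete}

\begin{definition}
A position in a word $w\in Q_0$ is {\em guarded} if there are a view $Q\in\Q$ and
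a factorization $w=uzv$ such that the position lies in $z$, the word $z$ is in
$Q$, and $uQv\subseteq Q_0$.
\end{definition}

\begin{theorem}\label{insert}
The following conditions are equivalent:
\begin{enumerate}[(i)]
\item any two structures $\D\subseteq\D'$ that agree on $\Q$ also agree on $Q_0$;
\item this holds whenever $\D'$ is finite, acyclic, and has one edge more than $\D$;
\item every position in every word of $Q_0$ is guarded.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).

Assume (iii), let $\D\subseteq\D'$ agree on $\Q$, and let $(a,b)\in Q_0(\D')$.
Choose a witnessing path with the fewest steps outside $\D$. Suppose it has such a
step. The position of this step is guarded, by some $Q$ and $uzv$. The endpoints
of the segment labeled $z$ are in $Q(\D')=Q(\D)$, so the segment can be replaced
by a path of $\D$ with label in $Q$. The whole label is still in $Q_0$, and there
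are fewer steps outside $\D$. This contradiction proves (i).

Now suppose position $h$ of $c_1\cdots c_n\in Q_0$ is not guarded. Take a chain
$x_0,\ldots,x_n$ labeled with this word, and let $e$ be its edge
$c_h(x_{h-1},x_h)$. For each view $Q$ and all $i<h\leq j$ with
$c_{i+1}\cdots c_j\in Q$, there is a word $z\in Q$ such that
$$c_1\cdots c_i\,z\,c_{j+1}\cdots c_n\notin Q_0.$$
Add a {\em detour} from $x_i$ to $x_j$, labeled $z$, with new inner vertices. No
detour is the edge $e$ itself, since $c_1\cdots c_n\in Q_0$. Let $\D'$ be the
resulting finite acyclic structure, and let $\D$ be $\D'$ without $e$.

Every detour leads from $\{x_0,\ldots,x_{h-1}\}$ to $\{x_h,\ldots,x_n\}$, and
there is no way back. So a path through $e$ is a segment of the chain. If its
label is in a view, then a detour witnesses the same answer in $\D$. Thus the
views agree. On the other hand, a path from $x_0$ to $x_n$ in $\D$ uses exactly
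one detour, so its label is not in $Q_0$. Hence (ii) fails.
\end{proof}

For example, take the views $ef$ and $fg$ and the query $efg$, where $e,f,g$ are
letters. All three positions are guarded, so the views detect every insertion that
affects the query. Yet they do not determine it. The chain $e(0,1),f(1,2),g(2,3)$
has the same views as the structure $e(0,1'),f(1',2),f(1,2'),g(2',3)$.

The proof also gives an update rule. If (iii) holds then, for {\em all}
$\D\subseteq\D'$,
$$Q_0(\D')=Q_0(\D)\;\cup\bigcup_{AQB\subseteq Q_0}
A(\D')\circ\bigl(Q(\D')\setminus Q(\D)\bigr)\circ B(\D').$$
Here $Q$ ranges over $\Q$, the languages $A,B$ range over the finitely many
classes of the syntactic congruence of $Q_0$, relations are composed from left to
right, and the empty word acts as the identity. The inclusion $\supseteq$ is
immediate. For $\subseteq$, take a witness with the fewest steps outside $\D$. A
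segment guarding one of these steps cannot be replaced, so its endpoints are in
$Q(\D')\setminus Q(\D)$.

\section{Even one edge is hard}\label{lower}

It remains to prove the lower bound in Theorem~\ref{main}(ii). We use the
following \textsc{NExpTime}-complete problem (see [E97]). We are given $n\geq1$ in
unary, a finite set $D$ of tiles, a tile $d_0$, and relations
$H,V\subseteq D\times D$. We ask whether the $2^n\times2^n$ square can be tiled so
that the cell $(0,0)$ gets $d_0$, horizontally adjacent tiles are in $H$, and
vertically adjacent tiles are in $V$.

\subsection{Two lists}

A {\em record} is a word from $Z=\{0,1\}^{2n}D$. Its {\em address} is the number
$i+2^nj$ written by its bits, least significant bit first, and it assigns its tile
to the cell $(i,j)$. We write $r_h$ for the $h$-th letter of a record $r$, and
$Z_{h,c}$ for the set of records with $r_h=c$.

A {\em list} is a word from $Z^*$. It is {\em proper} if it is non-empty, its
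first address is $0$, its last address is $4^n-1$, and each address after the
first is the previous one plus 1, modulo $4^n$. A proper list mentions every cell.

The set $E$ of improper lists has a regular expression of polynomial size, built
in the manner of [MS72]. Indeed, a list is improper exactly when it is empty, or
its first record contains a 1, or its last record contains a 0, or it has
consecutive records $r,r'$ and an index $h\leq2n$ such that either
\begin{itemize}
\item $r_g=1$ for all $g<h$, and $r'_h=r_h$, or
\item $r_g=0$ for some $g<h$, and $r'_h\neq r_h$.
\end{itemize}

A {\em conflict} is a tuple $C=(C_1,\ldots,C_{2n+1})$ of binary relations on
letters. A pair of records $(r,r')$ {\em matches} $C$ if $(r_h,r'_h)\in C_h$ for
all $h$. We fix $2n+2$ conflicts, which express the following situations.
\begin{itemize}
\item The record $r$ has address $0$ and a tile other than $d_0$.
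\item The records $r,r'$ have the same address and different tiles.
\item The cell of $r'$ is immediately to the right of the cell of $r$, and the
pair of tiles is not in $H$. This takes one conflict for each position $g\leq n$
at which the carry stops. In it, $C_h=\{(1,0)\}$ for $h<g$, $C_g=\{(0,1)\}$, the
other address bits are equal, and $C_{2n+1}=D^2\setminus H$.
\item The same for the cell immediately above, the second block of $n$ bits, and
$V$.
\end{itemize}
A pair of lists $(u,v)$ is {\em valid} if both are proper and no pair $(r,r')$,
with $r$ from $u$ and $r'$ from $v$, matches one of these conflicts.

\begin{observation}\label{valid}
A tiling exists if and only if a valid pair of lists exists.
\end{observation}

\begin{proof}
Given a tiling, let $u=v$ list it in the order of addresses. Conversely, in a
valid pair both lists mention every cell. By the second conflict, all the records
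for one cell carry the same tile. By the other conflicts, these tiles form a
tiling.
\end{proof}

\subsection{The instance}

The alphabet consists of $0$, $1$, the tiles, the letters $\alpha,\omega,\#$, and
a letter $\tau_{C,h}$ for each of our conflicts $C$ and each $h\leq2n+1$. The set
$\Q$ consists of:
\begin{enumerate}[(1)]
\item the language $c$, for each letter $c$ other than $\#$;
\item $Q_{err}=\alpha(E\,\#\,Z^*+Z^*\#\,E)\omega$;
\item $Q_C=Z^*\#\,Z^*+\tau_{C,1}+\cdots+\tau_{C,2n+1}$, for each conflict $C$.
\end{enumerate}
The query is
$$Q_0=\alpha Z^*\#\,Z^*\omega\;+\;\sum_{C,\,h}\ \sum_{(c,c')\in C_h}
\alpha\,Z^*Z_{h,c}\;\tau_{C,h}\;Z_{h,c'}Z^*\,\omega.$$
All these expressions can be computed in polynomial time.

\begin{lemma}\label{hash}
Let $u,v$ be lists. The position of $\#$ in $\alpha u\#v\omega$ is guarded if and
only if the pair $(u,v)$ is not valid.
\end{lemma}

\begin{proof}
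The views (1) do not contain $\#$. The only factor that can be in $Q_{err}$ is the
whole word, and $Q_{err}\subseteq Q_0$. So $Q_{err}$ guards the position exactly
when $u$ or $v$ is improper.

The factors from $Q_C$ that contain $\#$ are the words $u''\#v''$, where $u=u'u''$
and $v=v''v'$ are splittings into lists. Replacing such a factor by any word of
$Z^*\#Z^*$ keeps the whole word in $Q_0$. Replacing it by $\tau_{C,h}$ does so
exactly when $u'$ has a last record $r$, the list $v'$ has a first record $r'$,
and $(r_h,r'_h)\in C_h$. Thus $\alpha u'Q_Cv'\omega\subseteq Q_0$ exactly when
these records exist and match $C$. Every record of $u$ is last in some $u'$, and
every record of $v$ is first in some $v'$. So $Q_C$ guards the position exactly
when some record of $u$ and some record of $v$ match $C$.
\end{proof}

Suppose there is no tiling. We show that $\Q$ determines $Q_0$. In a red-green
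structure where the views agree, every edge not labeled $\#$ is shared. Take a
green path with label in $Q_0$. If it has no $\#$ then it is also red. Otherwise
it has exactly one $\#$, which is guarded by Observation~\ref{valid} and
Lemma~\ref{hash}. Replace the guarding segment by a red witness of the same view.
The result is a red path with the same endpoints and with label in $Q_0$. So there
is no counterexample, and by Lemma~\ref{apart}(1) there is none for
$(\varphi(\Q),\varphi(Q_0))$ either.

Suppose there is a tiling. Then some position is not guarded. By
Theorem~\ref{insert} there is a finite acyclic counterexample with one green-only
edge and no red-only edge. Every policy $\U$ contains a footprint consisting of
one green edge. By Lemma~\ref{apart}(2), the instance
$(\varphi(\Q),\varphi(Q_0))$ has a finite counterexample with this footprint, and
it is acyclic if $\U$ has no loops.

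Hence all three versions of $\U$-determinacy are \textsc{coNExpTime}-hard.
Together with Section~\ref{tame}, this completes the proof of Theorem~\ref{main}.

\bigskip
\noindent{\sc References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

[A11] F. N. Afrati, {\em Determinacy and query rewriting for conjunctive queries
and views}; Theor. Comput. Sci. 412(11):1005--1021, 2011.

[BB74] B. S. Baker, R. V. Book, {\em Reversal-bounded multipushdown machines};
J. Comput. Syst. Sci. 8(3):315--332, 1974.

[CGLV02] D. Calvanese, G. De Giacomo, M. Lenzerini, M. Y. Vardi, {\em Lossless
regular views}; PODS 2002, pp. 247--258.

[E97] P. van Emde Boas, {\em The convenience of tilings}; in Complexity, Logic,
and Recursion Theory, Marcel Dekker, 1997, pp. 331--363.

[F26] N. Francis, {\em View-based query determinacy for walk-based semantics};
ICDT 2026, LIPIcs 365, article 22.

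[FSS15] N. Francis, L. Segoufin, C. Sirangelo, {\em Datalog rewritings of regular
path queries using views}; Log. Methods Comput. Sci. 11(4), 2015.

[GM15] T. Gogacz, J. Marcinkowski, {\em The hunt for a red spider: conjunctive
query determinacy is undecidable}; LICS 2015, pp. 281--292.

[GMO18] G. G{\l}uch, J. Marcinkowski, P. Ostropolski-Nalewaja, {\em Can one escape
red chains? Regular path queries determinacy is undecidable}; LICS 2018;
arXiv:1802.01554.

[GMO19] G. G{\l}uch, J. Marcinkowski, P. Ostropolski-Nalewaja, {\em The first
order truth behind undecidability of regular path queries determinacy}; ICDT 2019;
arXiv:1808.07767.

[H52] G. Higman, {\em Ordering by divisibility in abstract algebras}; Proc. London
Math. Soc. (3) 2:326--336, 1952.

[HLMJ09] M. Hay, C. Li, G. Miklau, D. Jensen, {\em Accurate estimation of the
degree distribution of private networks}; ICDM 2009.

[M89] A. Motro, {\em Integrity = validity + completeness}; ACM Trans. Database
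Syst. 14(4):480--502, 1989.

[M20] J. Marcinkowski, {\em What makes a variant of query determinacy
(un)decidable?}; ICDT 2020, LIPIcs 155, article 2.

[MS72] A. R. Meyer, L. J. Stockmeyer, {\em The equivalence problem for regular
expressions with squaring requires exponential space}; SWAT 1972, pp. 125--129.

[O01] M. Otto, {\em Two variable first-order logic over ordered domains}; J. Symb.
Log. 66(2):685--702, 2001.

[RN11] S. Razniewski, W. Nutt, {\em Completeness of queries over incomplete
databases}; PVLDB 4(11):749--760, 2011.

\endgroup
\end{document}
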